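# Searching a Totally Monotone Matrix with a Single Subroutine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $n\times m$ totally monotone matrix whose entries can be evaluated and compared in constant time. Aggarwal, Klawe, Moran, Shor, and Wilber proved that its row maxima can be found deterministically in time $O(m)$ when $m\ge n$, and $O(m(1+\log(n/m)))$ when $m<n$. We give one short proof of both bounds. Instead of locating the maximum in each row, we count the maxima in each column. A weighted form of their column reduction turns any overestimates of these counts into the exact counts. The interpolation step of the usual proof and the separate algorithm for $m<n$ then become unnecessary. For $m<n$ the bound refers to computing the counts, which determine all the maxima; listing the maxima row by row takes $O(n)$ more time.

**Key Words.** Totally monotone matrix, Row maxima, Matrix searching, SMAWK algorithm.

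## 1. Introduction

The maximum problem for an $n\times m$ matrix $A$ asks, for every row $i$, for the least column $j(i)$ with

$$A(i,j(i))=\max_{1\le c\le m}A(i,c).$$

Aggarwal *et al.* [1] showed that $O(m)$ time suffices when $A$ is totally monotone and $m\ge n$. They deduced, among other things, that the farthest neighbors of all vertices of a convex polygon can be found in linear time.

Their algorithm, now called SMAWK, places a recursive call on the even rows between two different procedures. The first, *reduction*, discards all but $n$ columns. The second, *interpolation*, scans each odd row between the maxima of its neighbors and is analyzed by a telescoping sum. For $m<n$ they add a third procedure, a divide-and-conquer search between sampled rows. The shortest accounts of the linear bound that we know, such as those of Larmore [6] and Ding [2, Section 2.2], retain both reduction and interpolation. Klawe [5] uses SMAWK as a subroutine in an on-line algorithm. Raman and Vishkin [7] and Ding [2] discard columns by other means, random sampling and approximate medians respectively, at the price of longer arguments aimed at parallel computation.

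Here we show that reduction can do all the work. Reduction ordinarily reserves one row for each column. We let a column reserve any number of rows, its *quota*, and observe that the same sweep never lowers a quota below the number of maxima in that column. If all quotas start at 1, the sweep discards columns. If they start as overestimates, it solves the problem. Suitable overestimates come from doubling the counts for the even rows and adding one. The proof thus needs one subroutine and one lemma. It has no row scans or search ranges, and the same algorithm and the same sum give the bounds for wide and narrow matrices (Theorems 4.3 and 5.1 of [1]).

The plan of discarding columns and recursing on the even rows is that of [1], and with unit quotas our sweep is the familiar stack form of their procedure *REDUCE*. Lists of candidates that own intervals of rows appear in Hirschberg and Larmore [4] and in Galil and Giancarlo [3], where the endpoints are found by binary search at a logarithmic cost. What we have not seen before is the use of quotas to make reduction return the exact answer. We use no result from these papers in our proofs, and we claim no improvement in running time. The lower bound of [1] for matrices that are merely monotone is a separate result, which we do not treat.

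Section 2 restates the problem in terms of counts. Section 3 describes the sweep, and Section 4 proves the theorem. Section 5 gives a short proof that the bounds are tight for $m\ge2$. Section 6 comments on applications.

## 2. The Counting Problem

A matrix is *monotone* if $j(i)$ is nondecreasing in $i$, and *totally monotone* if the same is true in each of its submatrices. Fix a totally monotone $n\times m$ matrix $A$; equal entries are allowed. Evaluating an entry, comparing two entries, and arithmetic on indices each take constant time. Logarithms are to base 2.

Column $c$ *wins* row $i$ if $j(i)=c$. For $c<d$, column $d$ *beats* $c$ in row $i$ if $A(i,d)>A(i,c)$. Monotonicity of the $2\times2$ submatrices says that if $d$ beats $c$ in one row, it does so in every later row. Hence, for $c<d$:

- **(a)** If $d$ beats $c$ in row $k$, then $c$ wins no row $i\ge k$.
- **(b)** If $d$ does not beat $c$ in row $k$, then $d$ wins no row $i\le k$.

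For an integer $h\ge1$, let $A_h$ be the submatrix formed by rows $h,2h,3h,\dots$. It has $n_h=\lfloor n/h\rfloor$ rows, possibly none, and it also satisfies (a) and (b). Let $w_h(c)$ be the number of its rows won by $c$, so that $\sum_c w_h(c)=n_h$.

The rows of $A_h$ won by $c$ are consecutive, so the odd-numbered ones outnumber the even-numbered ones by at most one. The even-numbered rows of $A_h$ form $A_{2h}$. Therefore

$$w_h(c)\le 2w_{2h}(c)+1. \tag{1}$$

It suffices to compute $w_1$. Indeed, the sequence $j(1),\dots,j(n)$ is obtained by going through the columns in order and writing each $c$ exactly $w_1(c)$ times.

## 3. A Sweep That Trims Overestimates

The procedure *TRIM* takes an increasing list $C$ of columns, each with a nonnegative integer quota $q(c)$. It keeps a stack of columns, and $k$ is the sum of their quotas. Think of rows $1,\dots,k$ of $A_h$ as divided into consecutive *blocks*, one for each column on the stack from bottom to top, with $q(c)$ rows in the block of $c$. An arriving column takes rows away from the end for as long as it beats their owner, and then receives a block of its own.

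```
TRIM(C, h)
  k ← 0;  start with an empty stack
  for each d in C, from left to right, do
      while k > 0 and A(kh, d) > A(kh, top) do
          q(top) ← q(top) − 1;  k ← k − 1
          if q(top) = 0 then pop
      q(d) ← min(q(d), n_h − k);  k ← k + q(d)
      if q(d) > 0 then push d
```

**LEMMA 3.1.** *TRIM$(C,h)$ has the following properties.*

1. *At the end, the quotas in $C$ sum to at most $n_h$.*
2. *Whenever it lowers a quota $q(c)$, the new value is at least $w_h(c)$.*
3. *It takes time $O(1+|C|+\Delta)$, where $\Delta$ is the total decrease of the quotas.*

**PROOF.** We always have $k\le n_h$, and a processed column that is off the stack has quota 0. This gives part 1. Each iteration of the while loop lowers a quota by one, which gives part 3.

When the while loop for $d$ ends, either $k=0$ or $d$ fails to beat the top column in row $k$ of $A_h$. By (b), $d$ wins none of rows $1,\dots,k$. So $w_h(d)\le n_h-k$, and taking the minimum respects part 2. Since the start of a block never moves, it also follows that no column on the stack wins a row before its block.

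Now suppose that the top column $c$ is beaten in row $k$, the last row of its block. By (a), $c$ wins no row from $k$ on. All the rows it wins are therefore among the other $q(c)-1$ rows of its block, and the decrement respects part 2. □

## 4. One Algorithm for Wide and Narrow Totally Monotone Matrices

The algorithm trims once to discard columns and once more to make the counts exact. The quotas are kept in one global array.

```
COUNT(C, h)
  if C is empty then return
  1.  q(c) ← 1 for all c in C;  TRIM(C, h)
      D ← the list of those c in C with q(c) = 1
  2.  COUNT(D, 2h)
  3.  q(c) ← 2q(c) + 1 for all c in D;  TRIM(D, h)
```

**THEOREM 4.1.** *Let $A$ be an $n\times m$ totally monotone matrix with constant-time access to its entries. COUNT$((1,\dots,m),1)$ finds the number of rows won by each column in time $O(m)$ if $m\ge n$, and in time $O(m(1+\log(n/m)))$ if $m<n$. The positions $j(1),\dots,j(n)$ can then be listed in $O(m+n)$ time. In particular, the maximum problem is solved in $O(m)$ time when $m\ge n$.*

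**PROOF.** *Correctness.* Part 1 of the lemma gives $|D|\le n_h$, so $D$ is empty once $h>n$ and the recursion ends. We show, by induction from the deepest call, that if $C$ contains every column with $w_h(c)>0$, then *COUNT*$(C,h)$ leaves $q=w_h$ on $C$. For empty $C$ there is nothing to prove.

By part 2, every column of $C$ outside $D$ has $w_h(c)=0=q(c)$, and its quota is not touched again. So $D$ contains all the winners of $A_h$, and hence those of $A_{2h}$. By induction, step 2 leaves $q=w_{2h}$ on $D$. By (1), the sweep in step 3 starts with $q\ge w_h$ on $D$, and by part 2 it ends with $q\ge w_h$. But part 1 gives

$$\sum_{c\in D}q(c)\le n_h=\sum_{c\in D}w_h(c),$$

so $q=w_h$ on $D$.

*Time.* The sweep in step 1 lowers the quotas by at most $|C|$ in total. The sweep in step 3 lowers their sum from $2n_{2h}+|D|\le n_h+|D|$ to $n_h$, that is, by at most $|D|$. By part 3, a call with nonempty $C$ takes $O(|C|)$ time apart from its recursive call. It passes on at most $\min(m,n/h)$ columns, so the total time is at most a constant times

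$$m+\sum_{t\ge0}\min(m,\,n/2^t).$$

The terms with $n/2^t\le m$ add up to at most $2m$. If $m\ge n$ there are no other terms. If $m<n$ there are $\lceil\log(n/m)\rceil$ others, each equal to $m$. The positions are listed as in Section 2. □

## 5. Matching Lower Bounds

Theorem 4.1 does not depend on this section, which recovers the tightness proved in [1]. The first argument below is standard; see, for example, [2, Proposition 2.1]. The second replaces the adversary of [1] by the usual counting bound for decision trees.

We need the fact that a matrix is totally monotone whenever "$d$ beats $c$" persists to later rows. Indeed, if the winner in some submatrix moved left from $d$ to $c$, then $d$ would beat $c$ in the earlier row and not in the later one.

**THEOREM 5.1.** *Let $m\ge2$. A deterministic algorithm that computes the positions $j(i)$, or the counts $w_1(c)$, for all totally monotone $n\times m$ matrices reads at least $m$ entries in the worst case. If $m<n$, it reads $\Omega(m(1+\log(n/m)))$ entries in the worst case.*

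**PROOF.** Run the algorithm on the zero matrix. If it reads nothing from some column, it cannot tell whether that column is filled with $1$ or with $-1$. Both resulting matrices have identical rows, so both are totally monotone, and their answers differ. Hence it reads at least $m$ entries.

Next, for each nondecreasing $f:\{1,\dots,n\}\to\{1,\dots,m\}$, put $A(i,c)=c$ if $c\le f(i)$, and $A(i,c)=0$ otherwise. For $c<d$, column $d$ beats $c$ in row $i$ exactly when $d\le f(i)$. So the matrix is totally monotone, and $j=f$. These $\binom{n+m-1}{m-1}$ matrices have different answers, while each entry takes at most two values over the whole family. One of them therefore requires at least

$$\log\binom{n+m-1}{m-1}\ \ge\ (m-1)\log\Bigl(1+\frac nm\Bigr)$$

reads. For $2\le m<n$ this is at least $\frac m4(1+\log(n/m))$. □

## 6. Applications of the Algorithm

*COUNT* evaluates entries only when it compares them and never stores the matrix. It can therefore replace the search procedure in the geometric and wire-routing algorithms of [1, Section 6], with the same time bounds.

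The sweep can also be used alone. Suppose that we know integer bounds $q(c)\ge w_1(c)$ for all columns of a totally monotone matrix, and that they sum to $n+E$. By Lemma 3.1, a single call of *TRIM* makes them exact in time $O(m+E)$. For example, if no column wins more than a known constant number of rows, one left-to-right sweep solves the maximum problem in $O(m)$ time without recursion.
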